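\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\K}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\pl}{\operatorname{pl}}
\newcommand{\Aut}{\operatorname{Aut}}

\title{\bf On the number and the typical shape of truncated R-vine models at high truncation levels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The conditional independences imposed by truncating an R-vine after $t$ trees depend only on its top cherry-tree. We count the different top trees on $d$ variables, that is, the labelled strongly chordal $t$-trees. Our formula is asymptotically exact as $t\to\infty$, uniformly in $d\ge t+2$. With $n=d-t$ it shows that for large $t$ a fraction $e^{-n+O(n/t+\log n)}$ of all cherry-trees comes from truncated R-vines. It also reveals a phase transition at $t\approx 2\log n/\log\log n$ as $t,n\to\infty$. Above this level almost every top tree is a single chain, apart from $o(n)$ of its $n$ clusters. Below it the longest chain has length $o(n)$. In the critical window the number of macroscopic branch points has a Bessel distribution. In contrast, for every $t$, truncating a uniformly drawn R-vine gives on average at most $\log_2 n+3$ different separators.
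\end{abstract}

\section{Introduction}

R-vines (Bedford and Cooke (2002)) build a $d$-dimensional copula from pair-copulas placed on $d-1$ trees. In high dimension one keeps the first $t$ trees and sets the other pair-copulas to independence (Brechmann et al.\ (2012)).

Kov\'acs and Sz\'antai (2016) stressed that the conditional independences imposed in this way are those of one cherry-tree of order $t+1$, the top tree. Without the simplifying assumption, truncated R-vines with the same top tree are parametrizations of the same model. They proposed to choose the top tree first and to recover the lower trees by their Backward Algorithm. They also remarked, without an estimate, that cherry-tree copulas far outnumber truncated R-vine copulas of the same level. This raises two questions about the space in which such a search takes place. How many different truncated R-vine models are there, and what do they look like?

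The neighbouring counting problems are solved. Cherry-trees of order $t+1$ are the $t$-trees, counted by Beineke and Pippert (1969). Morales-N\'apoles (2011) counted the full R-vines, and Joe et al.\ (2011) showed how to generate them. For fixed $t$, Castellv\'{\i} et al.\ (2023) counted asymptotically the chordal graphs of treewidth at most $t$, and Drmota et al.\ (2019) proved that a random $t$-tree has distances of order $\sqrt d$. By Zhu and Kurowicka (2022), see also Tran et al.\ (2023), the top trees are the strongly chordal $t$-trees. Spinrad (1995) found the order of the logarithm of the number of all strongly chordal graphs. We know of no earlier asymptotic count of the top trees. A count of tree sequences does not provide one, since different top trees are reached by very different numbers of sequences.

In this paper we answer both questions for large $t$. Let $R(d,t)$ be the number of top trees and let $n=d-t$. We prove that for all sufficiently large $t$ and all $n\ge2$
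\[
R(d,t)=\bigl(1+O(t^{-1/4})\bigr)\,\frac{d!}{t!}\,\gamma_t^{\,n-2}\,\frac{e^{-2u}I_2(2u)}{u^2},\qquad u=\frac{n}{L_t}.
\]
Here $I_2$ is the modified Bessel function, $\gamma_t=t+1+O(1/t)$ and $L_t=\sqrt{t!}\,e^{O(t)}$. The number $L_t$ is the scale on which a typical top tree branches. If $n\to\infty$ and $t\ge(2+\varepsilon)\log n/\log\log n$, then almost every top tree is one chain of clusters, apart from $o(n)$ of them. For every fixed $t\ge2$ we also show, by a much simpler argument, that the top trees are an exponentially small part of the cherry-trees.

The second section fixes the notions and encodes cherry-trees as coloured trees. In the third section we turn the backward step of Kov\'acs and Sz\'antai into an upper bound which can be iterated through the levels. In the fourth section we cut a top tree into independent blocks. This follows the renewal method known from self-avoiding walks (Madras and Slade (1993)). The fifth section proves the formula. The sixth describes a typical top tree and compares it with the truncation of a uniformly drawn R-vine. Conclusions close the paper.

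\section{Preliminaries}

Throughout, $n=d-t\ge2$ and $[m]=\{1,\dots,m\}$. For a tree $U$ we write $|U|$ for the number of nodes and $\ell(U)$ for the number of leaves. For the one-node tree $\bullet$ we put $\ell(\bullet)=2$.

\subsection{Cherry-tree, truncated R-vine, top tree}

\begin{defn}
A family $\K$ of $k$-element sets (clusters) with union $V$ is a $k$ order cherry-tree on $V$ if it has a junction tree. This is a tree on $\K$ in which linked clusters share $k-1$ elements, and the clusters containing any given variable form a subtree (running intersection property). A separator is a $(k-1)$-set contained in at least two clusters.
\end{defn}

There are $|V|-k+1$ clusters. The cherry-tree is the family $\K$, and it may have several junction trees. The number of cherry-trees of order $t+1$ on $[d]$ is (Beineke and Pippert (1969))
\begin{equation}\label{eq:BP}
\mathrm{Ch}(d,t)=\binom dt(tn+1)^{n-2}.
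\end{equation}

We use the description of R-vines by cherry-trees from Kov\'acs and Sz\'antai (2016); see also Pfeifer and Kov\'acs (2022).

\begin{defn}
An R-vine on $V$ truncated after $t$ trees is a sequence $T_1,\dots,T_t$, where $T_j$ is a junction tree of a $j$ order cherry-tree on $V$, and the nodes of $T_{j+1}$ are the unions of the linked nodes of $T_j$. The unions of the linked nodes of $T_t$ form a cherry-tree of order $t+1$, the top tree. A cherry-tree is realizable if it is a top tree or has order $1$. We denote by $R(d,t)$ the number of realizable cherry-trees of order $t+1$ on $[d]$.
\end{defn}

Kov\'acs and Sz\'antai call this truncation at level $k=t+1$. A full R-vine has $t=d-1$.

If two edges $AB$ and $A'B'$ of a junction tree lie on a path in the order $A,B,\dots,A',B'$, then
\begin{equation}\label{eq:rip}
(A\cup B)\cap(A'\cup B')=B\cap A'.
\end{equation}
Hence the separators of the family of unions formed from $T_j$ are exactly the non-leaf nodes of $T_j$. By induction every node of $T_j$ is a connected set in $T_1$.

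\subsection{The separator tree and the backward sequence}\label{sub:back}

Let $\K$ have order $k\ge2$ and at least two clusters, and let $\K'$ be its set of separators. In any junction tree the clusters containing a separator $S$ form a subtree, the \emph{local tree} at $S$. Each edge belongs to exactly one local tree. So the incidence graph of clusters and separators is a tree, and it has the running intersection property.

Suppose that every cluster contains at most two separators. Link two separators if they lie in a common cluster. This gives a junction tree $U(\K)$ of $\K'$, which we call the \emph{separator tree}. Every cluster is either the union of the ends of an edge of $U(\K)$, or a \emph{pendant} cluster $S\cup\{v\}$, where $v$ lies in no other cluster.

Conversely, take a junction tree $U$ of a $k-1$ order cherry-tree. Attach $p_S$ new variables to each node $S$, where $\deg S+p_S\ge2$. Each edge and each new variable gives a $k$-set. As in (\ref{eq:rip}), two of these sets share $k-1$ elements exactly when they meet at a node of $U$. Any choice of local trees is a junction tree for them. Thus they form a cherry-tree with separator tree $U$, and the two constructions are inverse to each other.

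A \emph{triangle} consists of three sets whose intersections with some $\{a,b,c\}$ are $\{a,b\}$, $\{b,c\}$ and $\{a,c\}$ (Anstee (1980)). The next lemma is a convenient form of the known characterization by strong chordality. We include its short proof.

\begin{lem}\label{lem:real}
For a cherry-tree $\K$ of order $k\ge2$ with at least two clusters the following are equivalent.
\begin{itemize}
\item[(a)] $\K$ is realizable.
\item[(b)] $\K$ contains no triangle.
\item[(c)] Every cluster contains at most two separators, and $\K'$ is realizable.
\end{itemize}
\end{lem}

\begin{proof}
We use induction on $k$. A cherry-tree of order $1$, or with one cluster, satisfies both (a) and (b).

(a)$\Rightarrow$(b). The median of a triangle in a junction tree contains $a,b,c$. Walk to the median from the member which misses $c$. The step at which $c$ enters has a separator meeting $\{a,b,c\}$ in $\{a,b\}$. The other two members behave alike. So the separators, which are nodes of the preceding tree, contain a triangle. Repeating this we find a triangle in $T_1$, which is impossible.

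(b)$\Rightarrow$(c). If $K\setminus\{a\}$, $K\setminus\{b\}$, $K\setminus\{c\}$ were separators in a cluster $K$, three other clusters containing them would form a triangle. Further, a separator which misses $c$ lies in a cluster which misses $c$. So a triangle in $\K'$ would give one in $\K$. By induction $\K'$ is realizable.

(c)$\Rightarrow$(a). Take $T_1,\dots,T_{k-2}$ with top tree $\K'$ and put $T_{k-1}=U(\K)$. For each pendant cluster $S\cup\{v\}$ choose a chain $\emptyset=S_0\subset S_1\subset\dots\subset S_{k-1}=S$ with $S_j$ a node of $T_j$. In each $T_j$ attach the leaf $S_{j-1}\cup\{v\}$ to $S_j$. The resulting vine has top tree $\K$.
\end{proof}

\begin{rem}
The second half of (c) cannot be omitted. The clusters $1234$, $1235$, $1236$, $1247$, $1358$, $2369$ contain at most two separators each, and the separators form a cherry-tree. Still, the last three clusters are a triangle. So the one-level conditions in Theorem 3.8 and Lemma 3.13 of Kov\'acs and Sz\'antai (2016) are necessary but not sufficient.
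\end{rem}

For a realizable $\K$ of order $t+1$ we define the \emph{backward sequence} $U_t=U(\K)$, $U_{t-1}=U(\K')$, and so on. It stops at a one-node tree or at $U_1$. The vine built in the proof above contains each $U_j$ as a subtree of $T_j$. The local tree at a leaf of $U_j$ has a pendant cluster among its leaves, and this cluster is a leaf of $U_{j+1}$. Hence
\begin{equation}\label{eq:mono}
\ell(U_j)\le\ell(U_{j+1}).
\end{equation}

\subsection{Coloured trees and generating functions}

We code cherry-trees by colours; a related coding is used by Gainer-Dewar and Gessel (2014). Let $U$ be a tree on $[m]$ with edges coloured arbitrarily by $[q]$. A \emph{cell} is a colour $i$ together with a component of $U$ after deleting the edges of colour $i$. There are $m+q-1$ cells, and each node lies in $q$ of them. If we name the cells by variables, $U$ becomes a junction tree of a $q$ order cherry-tree.

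Every junction tree with $m$ clusters of order $q$ arises in exactly $m!\,q!$ ways. Indeed, we may number its clusters and colour the variables of the first one. Along each edge the entering variable then takes the colour of the leaving one, and this is the colour of the edge.

A \emph{tripod} consists of three paths which leave a node along different edges, and three colours $a_1,a_2,a_3$, such that $a_i$ occurs on the $j$-th path if and only if $i=j$. The far ends of these paths form a triangle on the three cells of colours $a_1,a_2,a_3$ at the centre. Conversely, the paths from the median of a triangle to its members form a tripod. We call a coloured tree \emph{admissible} if it has no tripod.

For a function $g$ of the realizable cherry-trees of order $t+1$ put
\[
\langle g\rangle=\sum_{n\ge2}x^n\frac{t!}{(n+t)!}\sum_{\K\text{ on }[n+t]}g(\K),
\qquad F(x)=\langle1\rangle=\sum_n a_nx^n .
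\]
Thus $R(d,t)=a_n\,d!/t!$. By Lemma \ref{lem:real} and the coding,
\begin{equation}\label{eq:F}
F(x)=e^x-1-x+\sum_{m\ge2}\frac1{m!}\sum_{U}x^{m-1}e^{(m-\ell(U))x}(e^x-1)^{\ell(U)},
\end{equation}
where $U$ runs over the admissible $t$-coloured trees on $[m]$. So an edge has weight $x$, a leaf has weight $e^x-1$, and any other node has weight $e^x$. The node weights count the pendant clusters.

We write $A\preceq B$ for coefficientwise inequality. If $A,B\succeq0$, $B(0)=0$ and $B(\xi)\le1$ for some $\xi>0$, then
\begin{equation}\label{eq:ren}
[x^n]\frac{A}{1-B}\le A(\xi)\,\xi^{-n},
\end{equation}
because $\xi^j[x^j](1-B)^{-1}$ is the probability of a renewal at time $j$.

\begin{thm}\label{thm:fixed}
For all $t\ge2$ and $n\ge2$,
\[
\frac{R(d,t)}{\mathrm{Ch}(d,t)}\le e^2t^2n^{5/2}\Bigl(1-\frac{t-1}{et}\Bigr)^n .
\]
\end{thm}

\begin{proof}
Ignore admissibility in (\ref{eq:F}) and root $U$. This gives $F\preceq e^{x+A}$, where $A=tx(e^{x+A}-1)$. At $\xi=1/((e-1)t+1)$ the number $1-\xi$ solves this equation. So $A(\xi)\le1-\xi$ and $a_n\le e\,\xi^{-n}$. Now use (\ref{eq:BP}) and $n!\le e\,n^{n+1/2}e^{-n}$.
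\end{proof}

From here to Theorem \ref{thm:shape} we assume that $t$ exceeds a suitable absolute constant. The letters $c,C$ and the symbol $O$ refer to positive absolute constants.

\section{An upper bound given by the backward sequence}

We rebuild $\K$ from a member of its backward sequence. Let $M$ assign a power series to each unlabelled tree with at least two nodes. For any tree $U$ define
\[
(\cL M)(U)=\sum_{p}\ \prod_{v\in U}\frac1{p_v!}\ \sum_{U'}M(U').
\]
Here $p_v\ge0$ and $\deg v+p_v\ge2$. The nodes of $U'$ are the edges of $U$ and $p_v$ numbered new nodes at each $v$. The tree $U'$ is a union of arbitrary local trees, one on the $\deg v+p_v$ objects at each $v$.

Fix $z\ge1$. Put $M_0(\bullet)=e^x-1-x$ and, for $|U|=m\ge2$,
\[
M_0(U)=z^{\ell(U)-2}x^{m-1}e^{(m-\ell(U))x}(e^x-1)^{\ell(U)} .
\]
Let $M_s=\cL^sM_0$. By Subsection \ref{sub:back}, $U_{j+1}$ is obtained from $U_j$ by choosing the sets of pendant variables and the local trees. The factors $1/p_v!$ account for the choice of these sets among the unused labels. We bound the number of choices of $U_q$ by the coding with $q$ colours. For $1\le q\le t$, $s=t-q$ and $w\ge1$ this gives
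\begin{align}
\bigl\langle z^{\ell(U_t)-2}w^{\ell(U_q)-2}\mathbf 1_{|U_q|\ge2}\bigr\rangle
&\preceq\frac{t!}{q!}\sum_{m\ge2}\frac{q^{m-1}}{m!}\sum_{U\text{ on }[m]}w^{\ell(U)-2}M_s(U),\label{eq:go}\\
\bigl\langle z^{\ell(U_t)-2}\mathbf 1_{|U_q|=1}\bigr\rangle&\preceq\frac{t!}{q!}\,M_s(\bullet).\label{eq:stop}
\end{align}
The indicators are zero if the sequence stops before $U_q$.

Let $\pl(U)=\prod_v(\deg v-1)!$ be the number of plane embeddings of $U$. For series $K,y,\varepsilon\succeq0$ with $y(0)=\varepsilon(0)=0$ we write $M\preceq(K,y,\varepsilon)$ if
\[
M(U)\preceq K\,y^{|U|-2}\varepsilon^{\ell(U)-2}\pl(U)\qquad\text{whenever }|U|\ge2 .
\]
Since $e^x-1\preceq xe^x$, we have $M_0\preceq(x^3e^{2x},\,xe^x,\,zx)$. Define $Z$ and $Q=Q(y,\varepsilon)$ by
\[
Z=y\Bigl(3\varepsilon+\frac Z{1-Z}\Bigr),\qquad
Q=\frac1{(1-Z)^2-y}=\sum_{j\ge0}\frac{y^j}{(1-Z)^{2j+2}} .
\]
The next lemma shows that this form of bound survives a step, and that the weight of an extra leaf gains a factor $y$.

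\begin{lem}\label{lem:step}
If $M\preceq(K,y,\varepsilon)$, then
\[
\cL M\preceq(KyQ^2,\ yQ,\ 1536\,y\varepsilon Q^2)\qquad\text{and}\qquad(\cL M)(\bullet)\preceq KQ .
\]
\end{lem}

\begin{proof}
We treat $y$ and $\eta=3\varepsilon$ as independent variables. An edge of $U$ has degrees $a,b\ge1$ in its two local trees, and
\[
(a+b-1)!\le3^{a+b-2}(a-1)!\,(b-1)! .
\]
The sum of the exponents $a+b-2$ is at most $\ell(U')-2$. All leaves of $U'$ are new nodes. Hence
\begin{equation}\label{eq:loc}
(\cL M)(U)\preceq K\,y^{|U|-3}\eta^{-2}\prod_{v\in U}f(\deg v).
\end{equation}
Here $f(r)$ counts plane trees with at least two nodes, of which $r$ are given and the others are new. It is exponential in the new nodes. A new node has weight $y$, and a new leaf has the additional weight $\eta$.

The series $Z$ counts planted plane trees of new nodes. So a corner of a node can be filled with total weight $1/(1-Z)$. This gives
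\[
f(1)\preceq\frac Z{1-Z}=\frac{y\eta}{1-Z-y}\preceq y\eta Q,\qquad f(2)=Q .
\]
Marking two leaves gives $f(0)\preceq(y\eta)^2Q$, which proves the second claim.

For $r\ge3$ take the subtree spanned by the given nodes and suppress its new nodes of degree two. It keeps $b\le r-2$ new nodes and has $r+b-1\le3(r-2)$ edges. Each edge, with one corner at each end, contributes $Q$. There are at most $4^{r+b-1}2^{r+b-1}(r-1)!$ such reduced plane trees. Since $1+yQ\preceq Q$,
\[
f(r)\preceq(r-1)!\,512^{r-2}Q^{r-1}\sum_{b=0}^{r-2}(yQ)^b\preceq(r-1)!\,Q\,(512\,Q^2)^{r-2}.
\]
Insert these bounds in (\ref{eq:loc}). The sum of $\deg v-2$ over the non-leaves is $\ell(U)-2$, so the first claim follows.
\end{proof}

Put $F(x,z)=\langle z^{\ell(U_t)-2}\rangle$ and $\Lambda=t!/3000^t$.

\begin{thm}\label{thm:upper}
Let $t^{-3/4}\le\theta\le1$, $\xi=1/(t+1+\theta)$ and $z=\theta t/200$.
\begin{itemize}
\item[(a)] $[x^n]F(x,z)\le C\xi^{2-n}$ for all $n$, and $F(\xi,z)\le C/(\theta t)$.
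\item[(b)] The value of $\langle z^{\ell(U_t)-2}\Lambda^{\ell(U_1)-2}\mathbf 1_{|U_1|\ge2}\rangle$ at $x=\xi$ is at most $1$.
\end{itemize}
\end{thm}

\begin{proof}
Let first $y,\varepsilon$ be nonnegative numbers with $y<1$ and $100\varepsilon\le(1-y)^2$. The equation for $Z$ maps the interval $[0,6y\varepsilon/(1-y)]$ into itself. So the series converge, $Z\le1/16$, and
\begin{equation}\label{eq:Q}
\frac1Q\ge1-y-\frac{12y\varepsilon}{1-y}\ge\frac78(1-y).
\end{equation}

Let $(K_s,y_s,\varepsilon_s)$ be the bound for $M_s$ given by Lemma \ref{lem:step}. At $x=\xi$ we have $1/y_0\ge t+\theta$ and $\varepsilon_0\le\theta/200$. As long as $y_s\le1/5000$ and $\varepsilon_s\le1/200$, inequality (\ref{eq:Q}) gives
\[
\frac1{y_{s+1}}\ge\frac1{y_s}-1-13\varepsilon_s,\qquad
\varepsilon_{s+1}\le2500\,y_s\varepsilon_s\le\frac{\varepsilon_s}2 .
\]
By induction, for $q=t-s\ge5000$,
\[
\frac1{y_s}\ge q+\frac\theta2,\qquad \varepsilon_s\le\theta\,\frac{2500^s\,q!}{t!}.
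\]
From $K_{s+1}=K_sy_{s+1}^2/y_s$ we get $K_s=\xi^2e^\xi\,y_s\,y_1\cdots y_s$. Therefore
\begin{equation}\label{eq:K}
\frac{t!}{(q-1)!}K_s\le\xi^2e^\xi\,\frac tq .
\end{equation}

By the second claim of Lemma \ref{lem:step}, the right side of (\ref{eq:go}) is dominated by the series
\begin{equation}\label{eq:last}
\frac{t!}{(q-1)!}\,K_s\,Q(qy_s,w\varepsilon_s).
\end{equation}
At $\xi$ we have $1-qy_s\ge\theta/(3q)$. Suppose that $900q^2w\varepsilon_s\le\theta^2$. Then by (\ref{eq:Q}) and (\ref{eq:K}) the value of (\ref{eq:last}) is at most $4\xi^2e^\xi t/\theta\le5/(\theta t)$. By (\ref{eq:ren}) with $B=qy_s/(1-Z)^2$, its $n$-th coefficient is at most $C\xi^{2-n}t/q$.

The supposition holds for $q=5000$ and $w=\Lambda$. With (\ref{eq:mono}) this proves (b).

It also holds for $q=t-3$ and $w=1$. For (a) it remains to add the terms (\ref{eq:stop}) with $0\le s\le3$. Each has value $O(\xi^2)$ at $\xi$. This is clear for $s=0$, and otherwise it follows from $M_s(\bullet)\preceq K_{s-1}Q(y_{s-1},\varepsilon_{s-1})$ and (\ref{eq:K}).
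\end{proof}

\section{Decomposition into blocks and corridors}

A \emph{segment} of a coloured tree is a maximal path whose inner nodes have degree two. An edge of a segment is a \emph{key} if it is the first or the last edge of its colour on that segment. There are at most $2t$ keys. Given the sequence of the keys, the gap between two consecutive keys can be filled by any word in the colours which occur both before and after it.

Admissibility does not depend on these fillings. Indeed, the colour set of a path starting at a branch node is a union of colour sets of initial or final parts of segments. The possible sets are determined by the keys.

\begin{defn}
A gap in which all $t$ colours are allowed is a corridor. It is a path with at least one node. Remove all corridors, and end each of the keys next to them in a new leaf, called a port. The resulting components are the blocks.
\end{defn}

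Call a word \emph{complete} if it contains all $t$ colours and its last letter occurs only once. A segment has at most one corridor. It has one exactly when its word consists of a complete word, an arbitrary word and a reversed complete word. Thus a block is a coloured tree without corridors in which the segment leading to each port carries a complete word, and no segment joins two ports.

A path of a tripod misses two colours, so it cannot reach a port. Therefore \emph{a tree is admissible if and only if all its blocks are admissible}. Admissible blocks can be joined by corridors freely.

Give ports the weight $1$ and keep the other weights from (\ref{eq:F}). Let $B_r(x)$ be the generating function of the admissible blocks with $r$ numbered ports, exponential in the other nodes. We include the term $e^x-1-x$ in $B_0$. A corridor has the generating function
\[
P=\sum_{j\ge0}(tx)^je^{(j+1)x}=\frac1{e^{-x}-tx}.
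\]
A chain of corridors joined by blocks with two ports has the generating function $G=1/D$, where
\[
D(x)=e^{-x}-tx-B_2(x).
\]
Replace every maximal chain by an edge and every other block by a node. We obtain a tree $\tau$ without nodes of degree two, the \emph{frame}. Hence
\begin{equation}\label{eq:frame}
F=B_0+\sum_\tau\frac{G^{\,|\tau|-1}}{|\Aut\tau|}\prod_{v\in\tau}B_{\deg v},
\end{equation}
where $\tau$ runs over the unlabelled frames with at least one edge. A frame with $\ell$ leaves has at most $2\ell-3$ edges.

From now on $x_\pm=1/(t+1\mp t^{-1/2})$.

\begin{lem}\label{lem:blocks}
For $x_-\le x\le x_+$ we have
\[
B_0=O(1),\qquad B_1=\frac{1+O(t^{-1/2}\log t)}t,\qquad B_2=O(t^{-2}),\qquad B_3\ge\frac1{2\,t!},
\]
and $B_r\le r!\,\Lambda^{2-r}$ for all $r\ge3$.
\end{lem}

\begin{proof}
We use Theorem \ref{thm:upper} with $\theta=t^{-1/2}$, so that $\xi=x_-$ and $z=\sqrt t/200$. Let $B_r(x,z)$ be $B_r$ with an additional weight $z$ on every leaf which is not a port.

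\emph{Step 1: from $x_-$ to $x_+$.} Put $y=xe^x$. Its values at $x_\pm$ satisfy $1/y_\pm=t\mp\theta+O(1/t)$. Fix the keys of a segment without a corridor, say $h$ of them. The edges and inner nodes of all its fillings have total weight
\[
e^{-x}y^h\prod_{\text{gaps}}\frac1{1-ay},
\]
where $a\le t-1$ is the number of colours allowed in the gap.

If a gap is preceded by $i$ first and $j$ last occurrences, then $t-a=(t-i)+j$. The number $j-(t-i)$ increases strictly along the segment. So for each $b$ at most $2b+1$ gaps have $t-a\le b$, and $\sum1/(t-a)=O(\log t)$. Also
\[
(y_+/y_-)^h=1+O(\theta),\qquad\frac{1-ay_-}{1-ay_+}=1+O\Bigl(\frac\theta{t-a}\Bigr).
\]
Thus the total weight grows by a factor $1+O(\theta\log t)$ from $x_-$ to $x_+$. A tree with $\ell$ leaves has fewer than $2\ell$ segments and fewer than $2\ell$ ends of segments. Hence
\begin{equation}\label{eq:move}
B_r(x_+)\le2^rB_r(x_-,2),
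\end{equation}
and the same holds if we keep only blocks with a prescribed number of leaves. In particular $B_0(x_+)=O(1)$ by Theorem \ref{thm:upper}(a).

\emph{Step 2: one or two ports.} The complete words have the generating function
\[
Y=t!\,y^t\prod_{a=1}^{t-1}\frac1{1-ay}.
\]
It equals $1$ at $y=1/t$, so $Y=1+O(\theta\log t)$ on $[x_-,x_+]$ by Step 1. The blocks with one port which are paths contribute $B_1^\circ=(1-e^{-x})Y$.

At $x_-$ we have $P=(1+o(1))t^{3/2}$. The frame with one edge gives
\[
\tfrac12B_1(x_-,z)^2\,P\sum_{j\ge0}\bigl(PB_2(x_-,z)\bigr)^j\le z^2F(x_-,z)=O(z^2t^{-1/2}).
\]
So $B_2(x_-,z)<1/P$ and $B_1(x_-,z)=O(z/t)$. A block with two ports has at least one further leaf. A block with one port which is not a path has at least two further leaves. By (\ref{eq:move}),
\[
B_2(x_+)=O\Bigl(\frac{t^{-3/2}}z\Bigr)=O(t^{-2}),\qquad
(B_1-B_1^\circ)(x_+)=O\Bigl(\frac1{zt}\Bigr)=O(t^{-3/2}).
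\]

\emph{Step 3: the lower bound.} Join three complete words at a node, where the colours first appear in the same order in the first two words. The colour sets of initial parts of these two words are nested, so there is no tripod. Hence $B_3\ge Y^3/t!$.

\emph{Step 4: at least three ports.} Take a block with $r\ge3$ ports. Continue each port by a corridor and a block counted by $B_1^\circ$. We claim that the resulting cherry-trees have $\ell(U_1)\ge r$.

Let $N_i$ be the separator at the $i$-th port, and $N_i'$ the one at the leaf beyond it. Two separators are disjoint if all colours occur between them. So the sets $N_i'$ are disjoint from each other and from every $N_j$. Every node of a tree in the backward sequence contains a node of the next tree. Hence the sequence reaches $U_1$, and $U_1$ has nodes $v_i\in N_i'$.

Take a vine with the given top tree in which $U_1\subseteq T_1$. Every edge of $T_1$ lies in a cluster. By the running intersection property, the path in $T_1$ from $v_i$ to $v_j$ meets $N_i$ for every $j\ne i$. The set $N_i$ is connected in $T_1$ and does not contain $v_i$. So all $v_j$ with $j\ne i$ lie in one component of $T_1-v_i$. Thus $v_1,\dots,v_r$ span a subtree of $U_1$ with $r$ leaves, and the claim follows.

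Now Theorem \ref{thm:upper}(b) gives, at $x_-$,
\[
\frac1{r!}B_r(x_-,z)\,(PB_1^\circ)^r(z\Lambda)^{r-2}\le1 .
\]
Since $PB_1^\circ\ge2$ and $z\ge2$, the last assertion follows from (\ref{eq:move}).
\end{proof}

For $r\ge3$ the lemma gives $B_r\le(r-1)!\,(3/\Lambda)^{r-2}$. There are at most $C^\ell$ plane trees with at most $2\ell-3$ edges. Therefore
\begin{equation}\label{eq:sumframes}
\sum_{\tau:\ \ell(\tau)=\ell}\frac1{|\Aut\tau|}\prod_{v\in\tau}B_{\deg v}(x_+)\le C^\ell\Lambda^{2-\ell}.
\end{equation}

\section{The number of truncated R-vine models}

Put
\[
\Phi(u)=\frac{e^{-2u}I_2(2u)}{u^2}=e^{-2u}\sum_{m\ge0}\frac{u^{2m}}{m!\,(m+2)!}.
\]
Then $\Phi(0)=1/2$ and $\Phi(u)\sim u^{-5/2}/(2\sqrt\pi)$ as $u\to\infty$. The derivative of $\log\Phi$ is bounded on $[0,\infty)$.

\begin{thm}\label{thm:main}
There are numbers $\gamma_t=t+1+O(1/t)$ and $L_t=\sqrt{t!}\,e^{O(t)}$ such that for all sufficiently large $t$ and all $n=d-t\ge2$
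\[
R(d,t)=\bigl(1+O(t^{-1/4})\bigr)\,\frac{d!}{t!}\,\gamma_t^{\,n-2}\,\Phi(n/L_t).
\]
\end{thm}

\begin{proof}
We first define the constants. Then we estimate $a_n$ in three ranges of $n$.

\emph{The chains.} Let $\Delta$ be the disc $|x|\le x_1$, where $x_1=1/(t+1-\frac12t^{-1/2})$. By Cauchy's estimate $|B_r'|\le Ct^{5/2}B_r(x_+)$ on $\Delta$. So $D'=-t(1+O(t^{-1/2}))$ on $\Delta$. Also $D(1/(t+1))=O(t^{-2})$. Hence $D$ has exactly one zero $x_0$ in $\Delta$, it is real, and
\[
\frac1{x_0}=t+1+O(1/t),\qquad\mu:=-x_0D'(x_0)=1+O(t^{-1/2}).
\]
Further, $x_1/x_0\ge1+ct^{-3/2}$, and $|D|\ge ct^{-3/2}$ on $\partial\Delta$. Let $g_j=[x^j]G$. We apply (\ref{eq:ren}) to $G=e^x/(1-e^x(tx+B_2))$, and we take the residue at $x_0$. This gives
\begin{equation}\label{eq:g}
g_jx_0^j\le2\quad(j\ge0),\qquad g_jx_0^j=1+O(t^{-1/2})\quad(j\ge t^{7/4}).
\end{equation}
Taking the residue in the same way, for $n\ge t^{7/4}$ the frame with one edge contributes
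\begin{equation}\label{eq:one}
[x^n]\tfrac12B_1^2G=\tfrac12x_0^{2-n}\bigl(1+O(t^{-1/2}\log t)\bigr).
\end{equation}
For such $n$ the term $[x^n]B_0=O(x_1^{-n})$ is negligible.

\emph{The constants.} Define
\[
\kappa=\sqrt{B_1(x_0)B_3(x_0)/2},\qquad L_t=\frac\mu\kappa,\qquad\rho=\frac{B_1(x_0)}\kappa,\qquad u=\frac n{L_t}.
\]
By Lemma \ref{lem:blocks} both $L_t$ and $\rho$ equal $\sqrt{t!}\,e^{O(t)}$. Put $\beta=(t!)^{-9/20}$ and
\[
E(x,w)=\sum_{r\ne0,2}B_r(x)\frac{w^{r-2}}{(r-1)!}.
\]
For $x\in\Delta$ and $1/3\le|\omega|\le3$ we have $|E(x,\rho\omega)|\le(t!)^{-1/2}e^{Ct}$. By Rouch\'e's theorem the equation $D(x)=E(x,\rho\omega)$ has one simple root $X(\omega)$ in $\Delta$. It is analytic in $\omega$ and real for real $\omega$, and $|X-x_0|\le(t!)^{-1/2}e^{Ct}$.

Consequently $B_1$, $B_3$ and $D'$ change by factors $1+O(\beta)$ between $x_0$ and $X$. The terms of $E$ with $r\ge4$ sum to $O(\kappa\beta)$. Hence
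\begin{equation}\label{eq:phi}
D(X)=\kappa\bigl(\omega+\omega^{-1}+O(\beta)\bigr),\qquad
\varphi(\omega):=L_t\log\frac{x_0}{X(\omega)}=\omega+\omega^{-1}+O(\beta).
\end{equation}
These estimates may be differentiated on $1/2\le|\omega|\le2$. So $\varphi$ has a real critical point $\omega_c=1+O(\beta)$. We define
\begin{equation}\label{eq:gamma}
\gamma_t=\frac1{X(\omega_c)}=\frac1{x_0}\exp\frac{2+O(\beta)}{L_t}=t+1+O(1/t).
\end{equation}

\emph{Range 1: $n\le t^{7/4}$.} The trees $U$ which are paths are always admissible. By (\ref{eq:F}) they contribute
\begin{equation}\label{eq:cat}
e^x-1-x+\frac{tx^3}2\cdot\frac{((e^x-1)/x)^2}{1-txe^x}.
\end{equation}
The last fraction has one pole $x_*$ in the unit disc, with $1/x_*=t+1+O(1/t)$. It is $O(1/t)$ on the unit circle. So the $n$-th coefficient of (\ref{eq:cat}) is $\frac12x_*^{2-n}(1+O(1/t))$ for all $n\ge2$.

All other trees have at least three leaves. By Theorem \ref{thm:upper}(a) with $\theta=t^{-3/4}$, they contribute at most $C\xi^{2-n}/z=O(t^{-1/4}x_*^{2-n})$. In this range $(\gamma_tx_*)^n=1+O(t^{-1/4})$ and $\Phi(u)=\frac12+O(u)$, and the formula follows.

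\emph{Range 2: $n>t^{7/4}$ and $u\le(t!)^{-1/5}$.} By (\ref{eq:g}) and (\ref{eq:sumframes}), the frames with at least three leaves contribute to $a_n$ at most
\[
x_0^{-n}\sum_{\ell\ge3}2^{2\ell-3}(n+1)^{2\ell-4}C^\ell\Lambda^{2-\ell}\le x_0^{-n}(t!)^{-2/5}e^{O(t)}.
\]
The formula follows from (\ref{eq:one}) and (\ref{eq:gamma}).

\emph{Range 3: $u>(t!)^{-1/5}$.} Here $n\ge(t!)^{1/4}$. Let $W(x)$ count the planted frames, so that
\begin{equation}\label{eq:W}
W=G\sum_{r\ne0,2}B_r\frac{W^{r-1}}{(r-1)!}.
\end{equation}
Differentiating (\ref{eq:frame}) marks a node or an edge of the frame. Thus $F'=B_0'+H(x,W(x))$, where
\[
H(x,w)=\sum_{r\ne0,2}B_r'(x)\frac{w^r}{r!}-D'(x)\frac{w^2}2 .
\]
Put $\Psi(x,w)=w(D(x)-E(x,w))$. For small $x$, Rouch\'e's theorem shows that $W(x)$ is the only zero of $\Psi(x,\cdot)$ in $|w|\le\rho\omega_c$. So
\[
H(x,W(x))=\frac1{2\pi i}\oint_{|w|=\rho\omega_c}H\,\frac{\Psi_w}{\Psi}\,dw .
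\]
We extract $[x^{n-1}]$ under the integral and move the $x$-contour to $\partial\Delta$. We cross only the simple pole $X$, at which $-\Psi_w/\Psi_x=dX/dw$. On $\partial\Delta$ we have $H=O(t\rho^2)$ and $\Psi_w/\Psi=O(1/\rho)$. Put $h(\omega)=H(X(\omega),\rho\omega)$. After an integration by parts,
\begin{equation}\label{eq:int}
na_n=\frac1{n-1}\cdot\frac1{2\pi i}\oint_{|\omega|=\omega_c}h'(\omega)X(\omega)^{1-n}\,d\omega+O\bigl((n+t\rho^2)x_1^{-n}\bigr).
\end{equation}

By Lemma \ref{lem:blocks}, $h(\omega)=\frac{\mu\rho^2}{2x_0}(\omega^2+O(\beta))$. For $|\vartheta|\le\pi$, (\ref{eq:phi}) and $\varphi'(\omega_c)=0$ give
\[
\varphi(\omega_ce^{i\vartheta})-\varphi(\omega_c)=2\cos\vartheta-2+O(\beta\vartheta^2).
\]
Let $u'=(n-1)/L_t$. The contour integral in (\ref{eq:int}), divided by $2\pi i$, is $\mu\rho^2\gamma_t^{n-1}/x_0$ times
\[
\frac1{2\pi}\int_{-\pi}^{\pi}\bigl(e^{2i\vartheta}+O(\beta)\bigr)e^{u'(2\cos\vartheta-2+O(\beta\vartheta^2))}\,d\vartheta
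=e^{-2u'}I_2(2u')+O\Bigl(\frac\beta{\sqrt{1+u'}}\Bigr).
\]
The main term is at least $c\min(u^2,u^{-1/2})$, so the relative error is $O((t!)^{-1/20})$. The error term in (\ref{eq:int}) is negligible too, because $\rho\le n^3$ and $(x_0/x_1)^n\le e^{-cnt^{-3/2}}$. Since $\rho/L_t=B_1(x_0)/\mu$, we obtain
\[
a_n=\bigl(1+O(1/t)\bigr)\frac{B_1(x_0)^2\gamma_t}{\mu x_0}\,\gamma_t^{n-2}\Phi(u).
\]
The fraction equals $1+O(t^{-1/2}\log t)$.
\end{proof}

Dividing by (\ref{eq:BP}) and using Stirling's formula, we get the following.

\begin{cor}
For all sufficiently large $t$ and all $n=d-t\ge2$,
\[
\frac{R(d,t)}{\mathrm{Ch}(d,t)}=\exp\Bigl(-n+\frac nt+O\Bigl(\frac n{t^2}+\log n\Bigr)\Bigr).
\]
\end{cor}

\section{The shape of a typical truncated R-vine model}

Draw $\K$ uniformly from the $R(d,t)$ realizable cherry-trees, and let $U$ be its separator tree. A path of length $h$ in $U$ is a chain of $h$ clusters with different consecutive separators. The variables in these separators form a vector Markov chain in which one coordinate is replaced at each step.

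\begin{thm}\label{thm:shape}
Let $t\to\infty$ and $n\to\infty$, and put $u=n/L_t$. Then $|U|/n\to1$ in probability. Moreover:
\begin{itemize}
\item[(a)] If $u\to0$, then $\operatorname{diam}(U)/n\to1$ in probability.
\item[(b)] If $u\to u_0\in(0,\infty)$, then $U$, with distances divided by $n$, converges in distribution for the Gromov--Hausdorff metric. The limit is a tree with $m$ branch points, all of degree three, where
\[
\Pr(m=j)=\frac{u_0^{2j+2}}{j!\,(j+2)!\,I_2(2u_0)},\qquad j\ge0 .
\]
Given $m$, it is uniform among such trees with $m+2$ labelled leaves, and its vector of $2m+1$ edge lengths is uniform on the unit simplex.
\item[(c)] If $u\to\infty$, then $\operatorname{diam}(U)/n\to0$ in probability.
\end{itemize}
For fixed $\varepsilon>0$, case (a) holds if $t\ge(2+\varepsilon)\log n/\log\log n$, and case (c) holds if $t\le(2-\varepsilon)\log n/\log\log n$.
\end{thm}

\begin{proof}
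The last sentence follows from $\log L_t=\frac12t\log t+O(t)$.

Let first $n\le t^{7/4}$. By Range 1 above, $U$ is a path with probability $1-o(1)$. Give each pendant cluster the weight $2$, that is, use the node weights at $2x$. The pole of (\ref{eq:cat}) moves to $1/(t+2+O(1/t))$. So, given that $U$ is a path, the number $p$ of pendant clusters satisfies $\mathbb E\,2^p=O(e^{2n/t})$. Hence $p=o(n)$ in probability, which proves the theorem in this range.

From now on $n>t^{7/4}$. We show that all but $o(n)$ clusters are edges of corridors. Evaluate (\ref{eq:frame}) at $x_1$, except that the corridor edges get the weight $x'=x_0(1-t^{-7/4})$. Then $D$ is replaced by
\[
e^{-x_1}-tx'-B_2(x_1)=(1+o(1))\,t^{-7/4}.
\]
By (\ref{eq:sumframes}) the sum is $O(t^2)$. So the models in which at least $nt^{-1/5}$ clusters are not corridor edges contribute to $a_n$ at most
\[
O(t^2)\,(x')^{-n}(x_0/x_1)^{nt^{-1/5}}\le O(t^2)\,x_0^{-n}e^{-cnt^{-17/10}}.
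\]
This is negligible, since $a_n\ge c\,x_0^{2-n}n^{-5/2}$ and $nt^{-17/10}\ge n^{1/35}$. Hence $|U|/n\to1$. Moreover, contracting all blocks changes the distances in $U$ by $o(n)$.

(a) By (\ref{eq:one}), (\ref{eq:gamma}) and Theorem \ref{thm:main}, the frame is a single edge with probability $1-o(1)$. Then all corridors lie on one path.

(b) Fix $m$, and a frame with $m$ nodes of degree three and $m+2$ labelled leaves. Put $A=B_1^{m+2}B_3^m$. The numbers $n_e$ of clusters on the edges of the frame have the weight
\[
\Bigl(\prod_eg_{n_e}\Bigr)\,[x^{\,n-\sum n_e}]A .
\]
By Lemma \ref{lem:blocks}, $A(x_+)/A(x_0)\le e^{C(m+1)t}$. So the terms of degree above $t^3$ contribute $o(A(x_0))$ to $A(x_0)$. By (\ref{eq:g}) the vector $(n_e/n)$ is therefore asymptotically uniform on the simplex, and the total weight is $(1+o(1))\,x_0^{-n}A(x_0)\,n^{2m}/(2m)!$.

There are $(2m)!/(2^mm!)$ such frames, and we divide by $(m+2)!$ to remove the labels. Their contribution to $a_n$ is
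\[
(1+o(1))\,x_0^{2-n}\frac{u_0^{2m}}{m!\,(m+2)!}.
\]
By Theorem \ref{thm:main} and (\ref{eq:gamma}), $a_n=(1+o(1))\,x_0^{2-n}I_2(2u_0)/u_0^2$. The resulting limiting probabilities sum to one, so all other frames are negligible.

(c) Fix $\delta\in(0,1)$ and a real $\omega$ with $1-\delta/2<\omega<1$. Mark two leaves of the frame. Give every corridor edge between them the additional weight $e^\lambda$, where $\lambda=\kappa(\omega^{-1}-\omega)/2$. The generating function of these marked models is
\[
\frac{e^xB_1^2}{1-e^x(txe^\lambda+B_2+V)},\qquad V=\sum_{r\ge3}B_r\frac{W^{r-2}}{(r-2)!}.
\]
Take $x=X(\omega)<x_0$. The positive number $\rho\omega$ solves (\ref{eq:W}) at this point, so $W(x)\le\rho\omega$ and $V(x)\le\kappa(2\omega+o(1))$. By (\ref{eq:phi}), $D-tx(e^\lambda-1)-V>0$. Thus (\ref{eq:ren}) applies, and the $n$-th coefficient is at most $x_0^{2-n}e^{u(\omega+1/\omega+o(1))}$.

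On the other hand $a_n=x_0^{2-n}e^{u(2+o(1))}$. So the probability that some path of $U$ contains $\delta n$ corridor edges is at most
\[
\exp\Bigl(u\Bigl(\frac{(1-\omega)^2}\omega-\delta\,\frac{1-\omega^2}{2\omega}+o(1)\Bigr)\Bigr).
\]
This tends to zero by the choice of $\omega$.
\end{proof}

A random model can also be produced by drawing a full R-vine uniformly and truncating it. Uniform R-vines are the candidates in the random search of Vatter and Nagler (2025), who mention truncation as a way to reduce its cost. The next theorem shows that this gives a very different shape. It holds for every $t$.

\begin{thm}\label{thm:full}
Let $1\le t\le d-2$. Draw a full R-vine on $[d]$ uniformly, truncate it after $t$ trees, and let $U$ be the separator tree of its top tree. Then
\[
\mathbb E|U|\le\log_2n+3,\qquad\Pr(|U|>h)\le4\,n^h\,2^{-h(h+1)/2}\quad(h=1,2,\dots).
\]
\end{thm}

\begin{proof}
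We use the generation of R-vines by binary choices due to Joe et al.\ (2011). Regard $[d]$ as a node too. Every node of size $j\ge2$ contains exactly two nodes of size $j-1$, so every R-vine has $2^{d-1}$ maximal chains of nodes. Choose one at random and rename the variables so that it is $[1]\subset\dots\subset[d]$. The result is uniform among the R-vines containing this chain. There are $d!\,2^{(d-2)(d-3)/2-1}$ R-vines in all (Morales-N\'apoles (2011)), so $2^{(d-1)(d-2)/2}$ of them contain it.

For $w=2,\dots,d$ choose a maximal chain $\emptyset=S_0^w\subset\dots\subset S_{w-1}^w=[w-1]$ among the nodes built so far. Add the nodes $S_j^w\cup\{w\}$ as in Lemma \ref{lem:real}. This gives $\prod_w2^{w-2}$ different vines, and hence all of them. So we may choose each chain downwards by independent fair coins.

Name each node of $T_j$ by its largest element. Then $T_j$ is a tree on $\{j,\dots,d\}$ with root $j$, in which the parent of $w$ is $p_j(w)=\max S_j^w$. We have $p_j(j+1)=j$. For $w\ge j+2$ the coin of $w$ at level $j$ decides between
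\[
p_j(w)=p_{j+1}(w)\quad\text{(stay)}\qquad\text{and}\qquad p_j(w)=p_j(p_{j+1}(w)).
\]
It follows that $v>j$ is a proper ancestor of $w$ in $T_j$ exactly when it is one in $T_{j+1}$ and its child in the direction of $w$ stays. These children are determined by the coins of higher levels, and they are different for different $v$. Also $v$ is the root of $T_v$. Hence for $t<v_1<\dots<v_h$ and any $w_i>v_i$,
\[
\Pr(v_i\text{ is an ancestor of }w_i\text{ in }T_t\text{ for all }i)=\prod_i2^{-(v_i-t)}.
\]

The nodes of $U$ are the non-leaf nodes of $T_t$. Each of them is a proper ancestor of one of the $n$ nodes $w>t$. Counting the root separately, we get
\[
\mathbb E|U|\le1+\sum_{i\ge1}\min(1,n2^{-i})\le\log_2n+3
\]
and
\[
\Pr(|U|>h)\le n^h\sum_{1\le i_1<\dots<i_h}2^{-(i_1+\dots+i_h)}
=\frac{n^h\,2^{-h(h+1)/2}}{\prod_{i=1}^h(1-2^{-i})}.
\]
The last product exceeds $1/4$.
\end{proof}

\begin{rem}
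The separators involve $t-1+|U|$ variables, and given these all other variables are independent. So a truncated uniform R-vine resembles a factor model with on average at most $t+\log_2n+2$ observed factors. As $t,n\to\infty$, almost all models have $|U|>n/2$. A truncated uniform R-vine has this property with probability at most $2^{-n^2/8+O(n\log n)}$.
\end{rem}

\section{Conclusions}

We identified a truncated R-vine model with its top tree and counted these models asymptotically for large $t$, uniformly in the dimension. Each further variable multiplies the share of realizable cherry-trees by about $1/e$ in the long run. The reason is that a junction of three long branches has relative weight $e^{O(t)}/t!$. As a result the typical top tree changes from a single chain to a richly branched tree when $n$ passes $\sqrt{t!}\,e^{O(t)}$.

This bears on structure selection. A uniform prior or proposal on full R-vines is far from uniform on truncated models. It concentrates on models with logarithmically many separators, which for $t,n\to\infty$ are a vanishing part of all models.

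The sharp formula needs $t$ to be large, and we have not optimized the constants. For small $t$ our count is limited to the upper bound of Theorem \ref{thm:fixed}. The exact growth rates for small $t$, and the factor $e^{O(t)}$ in $L_t$, remain to be determined.

\section*{References}
{\small
\begin{description}
\item Anstee, R.\,P. (1980). Properties of $(0,1)$-matrices with no triangles. \emph{J. Combin. Theory Ser. A} 29, 186--198.
\item Bedford, T., Cooke, R.\,M. (2002). Vines---a new graphical model for dependent random variables. \emph{Ann. Statist.} 30, 1031--1068.
\item Beineke, L.\,W., Pippert, R.\,E. (1969). The number of labeled $k$-dimensional trees. \emph{J. Combin. Theory} 6, 200--205.
\item Brechmann, E.\,C., Czado, C., Aas, K. (2012). Truncated regular vines in high dimensions with application to financial data. \emph{Canad. J. Statist.} 40, 68--85.
\item Castellv\'{\i}, J., Drmota, M., Noy, M., Requil\'e, C. (2023). Chordal graphs with bounded tree-width. arXiv:2301.00194.
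\item Drmota, M., Jin, E.\,Y., Stufler, B. (2019). Graph limits of random graphs from a subset of connected $k$-trees. \emph{Random Structures Algorithms} 55, 125--152.
\item Gainer-Dewar, A., Gessel, I.\,M. (2014). Counting unlabeled $k$-trees. \emph{J. Combin. Theory Ser. A} 126, 177--193.
\item Joe, H., Cooke, R.\,M., Kurowicka, D. (2011). Regular vines: generation algorithm and number of equivalence classes. In \emph{Dependence Modeling: Vine Copula Handbook}, World Scientific, 219--231.
\item Kov\'acs, E., Sz\'antai, T. (2016). On the connection between cherry-tree copulas and truncated R-vine copulas. arXiv:1604.03269.
\item Madras, N., Slade, G. (1993). \emph{The Self-Avoiding Walk}. Birkh\"auser.
\item Morales-N\'apoles, O. (2011). Counting vines. In \emph{Dependence Modeling: Vine Copula Handbook}, World Scientific, 189--218.
\item Pfeifer, D., Kov\'acs, E.\,A. (2022). Matrix and graph representations of vine copula structures. arXiv:2205.04783.
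\item Spinrad, J.\,P. (1995). Nonredundant 1's in $\Gamma$-free matrices. \emph{SIAM J. Discrete Math.} 8, 251--257.
\item Tran, H.\,M., Tran, T.\,N., Tsujie, S. (2023). Vines and MAT-labeled graphs. arXiv:2311.17793.
\item Vatter, T., Nagler, T. (2025). Throwing vines at the wall: structure learning via random search. arXiv:2510.20035.
\item Zhu, K., Kurowicka, D. (2022). Regular vines with strongly chordal pattern of (conditional) independence. \emph{Comput. Statist. Data Anal.} 172, 107461.
\end{description}
}

\end{document}
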